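# Recovery and Rigidity of Vertex Orderings in Spreadable Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A growing random graph is spreadable if the law of the subgraph on a set of nodes, listed by age, depends only on the size of the set. Such graphs are mixtures of models in which nodes have hidden types and a newcomer of type $x$ links to an older node of type $y$ with probability $W(x,y)$. We study recovery of the arrival order from one unlabeled, undirected snapshot. The kernel $W$ is known and merely measurable, and each edge is observed with probability $\rho$, where $n\rho\to\infty$. For every $W$ we find the limit of the normalized minimax Kendall risk, and the leading term of the information that the snapshot carries about the order. When the asymmetry of $W$ connects the type space, we prove that only finitely many candidate orders remain, up to a cyclic shift. With probability $1-\varepsilon$, one candidate sorts all but $\varepsilon n$ nodes to within $O(1/\rho)$ positions, a resolution that is optimal when $\rho\to0$. If in addition there are finitely many types, reversal and rotation of time are the only obstructions to approximate recovery, and each has an explicit criterion.**

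## I. Introduction

A network is usually observed long after its nodes have arrived. Magner, Grama, Sreedharan and Szpankowski [1] asked for which random graph models the arrival order can be read from the final structure, and proposed that symmetries of the model govern the answer. Their results are negative. For both Erdős–Rényi and preferential attachment graphs, the expected fraction of misordered pairs is bounded away from zero.

Here we answer their question for a class that has Erdős–Rényi as its simplest member. Call a random graph on $\mathbb N$ *spreadable* if its law is unchanged when any deterministic set of nodes leaves and the infinitely many survivors are renumbered by age. These are the growth mechanisms with no built-in calendar. By Kallenberg's representation theorem [2, Ch. 7], each is a mixture of models of the following kind: nodes have independent hidden types, and a newcomer of type $x$ links to an older node of type $y$ with probability $W(x,y)$. We treat every such $W$, assumed known, and allow the edges to be thinned by a factor $\rho$ with $n\rho\to\infty$.

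If $W$ is symmetric, the snapshot says nothing about the order. Otherwise it carries $\Theta(n\log(n\rho))$ nats. If the asymmetry connects the type space, the order is determined up to finitely many alternatives and possibly a rotation, at resolution $O(1/\rho)$ on all but a small fraction of the nodes. For dense graphs this is a bounded number of positions. It applies, with a single alternative and no rotation, to every block model with at least two types and pairwise distinct entries. The Erdős–Rényi impossibility result is therefore exceptional within its class, and a rule that never consults the time need not conceal the ages of nodes.

Our results are information-theoretic, and we do not claim efficient algorithms. Preferential attachment is not spreadable and is not covered.

We turn to earlier work. Partial orders for preferential attachment were studied in [3], and arrival time estimation in random trees in [4], [5]. Seriation recovers a latent order when connection probabilities decrease with latent distance [6], [7]. We assume neither monotonicity nor smoothness. In noisy sorting, where comparisons have visible directions, the optimal average displacement is of order $1/\rho$ [8], [9]. We reach that scale on most nodes without seeing directions or types.

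From graph limit theory we borrow uniqueness of limits [10] and compactness of the automorphism group [11], [12], and Theorem 1 is largely an application of these ideas. The main new results are Theorems 2 and 3. The former has combinatorial precursors in Gallai's theory of comparability graphs [13] and in Cameron's classification of highly set-transitive groups [14]. The related question of which graph classes admit nonuniform consistent random orderings is studied in [15].

## II. Main results

If $W(x,y)\ne W(y,x)$, an edge between types $x$ and $y$ is a noisy comparison of two ages. The difficulty is that types are hidden, and may themselves have coordinates that behave exactly like time. We show that such imitations are scarce.

### A. The model and the inference problem

**Definition 1** (Spreadable model)**.** *Let $(\Omega,\mu)$ be a standard probability space and $W:\Omega^2\to[0,1]$ a measurable function. Nodes $1,\dots,n$ receive independent types $x_i\sim\mu$. Given the types, each pair $i>j$ is an edge of $G$ independently with probability $\rho W(x_i,x_j)$.*

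Throughout, $W$ and $\mu$ are fixed, $\rho=\rho_n\in(0,1]$, all three are known, and $n\rho\to\infty$. Null sets are ignored. We merge types having the same pair of functions $(W(x,\cdot),W(\cdot,x))$. This does not change the model, since the singular value expansion of $W$ depends on a type only through that pair.

As in [1], an adversary applies a permutation $\pi$, and an estimator sees $\pi(G)$ and outputs an order. Let $R_*$ be the minimax expected number of misordered pairs. We allow randomized estimators. An estimator can relabel its input uniformly, so $R_*$ is the Bayes risk for uniform $\pi$. We assume uniform $\pi$ from now on.

Equivalently, each node $v$ of the snapshot has an independent type $x_v$ and an independent uniform time $t_v\in(0,1)$. Edges appear with probabilities $\rho K$, where

$$K((x,t),(y,s))=\begin{cases}W(x,y),&t>s,\\ W(y,x),&t<s.\end{cases}$$

Put
$$A(x,y)=W(x,y)-W(y,x),\qquad N(x)=\{y:A(x,y)\neq0\},\qquad \nu(x)=\mu(N(x)).$$
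A type is *active* if $\nu(x)>0$, and *neutral* otherwise. Let $\alpha$ be the measure of the active types. We call $W$ *irreducible* if $\alpha=1$ and there is no set $Y$ with $0<\mu(Y)<1$ such that $A=0$ on $Y\times Y^c$.

The *position* $z_v$ of a node is $(x_v,t_v)$ if its type is active, and just $x_v$ otherwise. Let $(Z,\lambda)$ be the probability space of positions. Then $K$ is a function on $Z^2$. For an active position write $T(x,t)=t$.

**Definition 2** (Symmetry)**.** *A symmetry is a measure-preserving bijection $g$ of $Z$ with $K(gz,gw)=K(z,w)$ almost everywhere. The group of symmetries is denoted by $\Gamma$.*

The group $\Gamma$ is compact (Section III-A). Its elements may mix type and time.

### B. General results

Let $p(z,w)$ be the probability that a node at position $z$ is older than a node at position $w$. Let $\bar p(z,w)=\int_\Gamma p(gz,gw)\,dg$, where $dg$ is Haar probability measure.

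**Theorem 1** (Limiting risk)**.** *For every $W$,*
$$\frac{R_*}{\binom n2}\longrightarrow\inf_f\,2\,\mathbb E\big[\bar p(z,w)\,\mathbf 1\{f(z,\xi)>f(w,\xi')\}\big].\tag{1}$$
*Here $z,w\sim\lambda$ and the uniform variables $\xi,\xi'$ are independent, and $f$ ranges over real measurable functions with $f(z,\xi)$ atomless. Moreover, $R_*=o(n^2)$ if and only if $\alpha=1$ and $T\circ g=T$ for all $g\in\Gamma$.*

We must therefore understand how symmetries act on time. Call $W$ *cyclic* if $W(\sigma x,y)=W(y,x)$ for some measure-preserving bijection $\sigma$ of $\Omega$. Call it *reversible* if $W(\iota x,\iota y)=W(y,x)$ for some such bijection $\iota$.

**Theorem 2** (Rigidity)**.** *Let $W$ be irreducible. Let $\Gamma_0$ be the group of symmetries with $T\circ g=T+\theta \pmod 1$ for some constant $\theta$.*

*(a) The index $L=L(W)$ of $\Gamma_0$ in $\Gamma$ is finite.*

*(b) If $W$ is cyclic, every $\theta$ occurs. Otherwise only $\theta=0$ occurs.*

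*(c) If $\Omega$ is finite, every symmetry satisfies $T\circ g=\pm T+\theta\pmod 1$. In this case $L=2$ if $W$ is reversible, and $L=1$ otherwise.*

These alternatives account for the uncertainty down to a very fine scale. Call an order *$(\varepsilon,\ell)$-accurate* if, after at most $\varepsilon n$ nodes are discarded, it correctly orders every pair whose ranks in the full arrival order differ by more than $\ell$.

**Theorem 3** (Recovery at the optimal resolution)**.**

*(a) Let $W$ be irreducible. There is an estimator that outputs $L(W)$ orders and has the following property. For every $\varepsilon>0$ there is $C=C(W,\varepsilon)$ such that, for large $n$, with probability at least $1-\varepsilon$ some cyclic shift of one of the orders is $(\varepsilon,C/\rho)$-accurate. No shift is needed unless $W$ is cyclic.*

*(b) Let $W$ be arbitrary, $\rho\to0$ and $\ell=o(1/\rho)$. For any estimator that outputs a bounded number of orders, the probability that some cyclic shift of one of them is $(1/2,\ell)$-accurate tends to zero.*

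### C. Specific models

Theorems 1 and 2 give an explicit criterion for block models.

**Corollary 1.** *If $\Omega$ is finite and $W$ is irreducible, then $R_*=o(n^2)$ if and only if $W$ is neither cyclic nor reversible. In that case Theorem 3(a) holds with a single order and no shift.*

The four combinations of the two conditions leave a linear order, a betweenness relation, a cyclic order or a separation relation invariant. Together with symmetric kernels, which reveal nothing, they mirror Cameron's five cases [14].

Any matrix of size at least two with pairwise distinct entries is irreducible and neither cyclic nor reversible. Recovery need not come from degrees. Take $\Omega=\mathbb Z_3$ with the uniform measure, $W(x,x+1)=2/3$, $W(x+1,x)=1/3$, and three distinct diagonal entries. The expected degree of a node does not depend on its age, yet Corollary 1 gives recovery.

Rotations do occur. On the same $\Omega$, let $W(x,y)=\mathbf 1\{y\in\{x,x+1\}\}$. Placing $(x,t)$ at $x+t$ turns the snapshot into a geometric graph on a circle of length 3, and the starting point of time is lost.

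The index $L$ can be arbitrarily large. For $k\ge2$, take $\Omega=(0,1)^{k-1}$ with Lebesgue measure, and let $W(x,y)$ indicate that $x>y$ in every coordinate. Then $K$ is the comparability relation on $(0,1)^k$. Each coordinate, in either direction, can serve as time, so $L\ge2k$.

Irreducibility is a natural hypothesis. If $A=0$ between two parts of $\Omega$, then given the types and the order within each part, the graph is independent of how the two orders interleave.

### D. Information content of the structure

**Theorem 4** (Information about the order)**.** *For every $W$,*
$$I(\pi;\pi(G))=(\alpha+o(1))\,n\log(n\rho).$$

Let $S(G)$ be the unlabeled graph. The identity $H(\pi\mid\pi(G))=H(G)-H(S(G))+\mathbb E\log|\mathrm{Aut}(G)|$ holds for every model [1], [16]. Hence
$$H(S(G))=H(G)-\log n!+\mathbb E\log|\mathrm{Aut}(G)|+(\alpha+o(1))\,n\log(n\rho).$$
For dense Erdős–Rényi graphs, dropping labels saves about $n\log n$ nats [17]. For $\rho=1$ and $\alpha=1$ it saves only $o(n\log n)$.

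## III. Proofs

### A. Symmetries and replicas

The *row* of a position $z$ is $K(z,\cdot)\in L^2(\lambda)$. Its values near times 0 and 1 determine the type of $z$, and its jump determines the time if the type is active. We identify positions with their rows and write $d$ for the $L^2$ distance.

Let $f_j$ be orthonormal eigenfunctions of $K$ with nonzero eigenvalues $\kappa_j$, and let $\mathcal H$ be their closed span. Almost every row lies in the unit ball of $\mathcal H$, and $f_j(z)=\langle z,f_j\rangle/\kappa_j$. The truncations
$$K^{(m)}(z,w)=\sum_{|\kappa_j|>1/m}\kappa_jf_j(z)f_j(w)$$
are bounded and continuous on that ball, and converge to $K$ in $L^2$.

A symmetry acts on rows by $f\mapsto f\circ g^{-1}$. This is an orthogonal map of $\mathcal H$ preserving $\lambda$ and each eigenspace. Conversely, any such map preserves every $K^{(m)}$ and so is a symmetry. Thus, as in [11], [12], $\Gamma$ is a closed subgroup of a countable product of finite-dimensional orthogonal groups. It is compact and metrizable, and acts continuously by isometries. Approximating indicators by continuous functions shows that
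$$g\to\mathrm{id}\quad\Longrightarrow\quad\lambda(gE\,\triangle\,E)\to0\quad\text{for every measurable }E.\tag{2}$$

Let $X$ be the adjacency matrix of the snapshot, and let $P_{uv}=K(z_u,z_v)$, with zero diagonal. For a matrix $M$ and a node set $U$, put
$$\|M\|_U=\max_{f,f'\in[-1,1]^U}\sum_{u,w\in U}f_uM_{uw}f'_w.$$
Given the positions, if $|U|\le N$ and $\rho N\ge1$, then
$$\mathbb E\|X/\rho-P\|_U\le4N^2/\sqrt{\rho N}.\tag{3}$$
Indeed, for each of the at most $4^N$ pairs of sign vectors, the bilinear form of $X-\rho P$ has moment generating function at most $e^{2\gamma^2\rho N^2}$ at $0<\gamma\le1/2$. Its expected maximum is thus at most $(N\log4+2\gamma^2\rho N^2)/\gamma$. Take $\gamma=1/(2\sqrt{\rho N})$.

A *replica* is a random vector $z'=(z'_v)$ whose joint law with $X$ equals that of the true positions. The true positions are a replica. So is a fresh sample from their posterior given $X$, and so is the image of a replica under a fixed symmetry. Primes denote quantities computed from $z'$.

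**Lemma 1.** *Let $z,z'$ be arbitrarily coupled replicas.*

*(a) We have $\min_{g\in\Gamma}n^{-1}\sum_vd(gz_v,z'_v)\to0$ in probability.*

*(b) For every finite measurable partition of $Z$ and every $\beta>0$, there is a fixed finite set $F\subset\Gamma$ with the following property. With probability tending to one, some $g\in F$ puts $gz_v$ in the same cell as $z'_v$ for all but $\beta n$ nodes.*

*Proof.* (a) Let $\chi_n$ be the empirical law of the pairs $(z_v,z'_v)$. The following hold in probability. Both marginals of $\chi_n$ converge to $\lambda$. For each $m$, the average of $|K-K^{(m)}|$ over pairs in either replica converges to $\|K-K^{(m)}\|_1$. By (3), $\|P-P'\|_{[n]}=o(n^2)$.

Every subsequence has a further subsequence along which these hold almost surely. Fix such an outcome. By tightness, pass to a weak limit $\chi$, which couples $\lambda$ with itself. For continuous $\phi,\psi$ bounded by 1,
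$$\Big|\iint\big(K^{(m)}(z,w)-K^{(m)}(z',w')\big)\phi(z,z')\psi(w,w')\,d\chi\,d\chi\Big|\le2\|K-K^{(m)}\|_1.$$
Letting $m\to\infty$ gives $K(z,w)=K(z',w')$ almost everywhere for $\chi\otimes\chi$.

Hence $(f_j(z))$ and $(f_j(z'))$ diagonalize the same operator on $L^2(\chi)$. They differ by an orthogonal map in each eigenspace. So $z'=gz$ almost surely for an orthogonal map $g$ that preserves the eigenspaces and $\lambda$, that is, for some $g\in\Gamma$. Then $\int d(gz,z')\,d\chi_n\to0$, which proves (a).

(b) Choose compact subsets of the cells whose union $Z_0$ has measure greater than $1-\beta/4$. Their mutual distances exceed some $\delta>0$. Choose a finite $F$ such that every symmetry is within $\delta/2$ of an element of $F$, uniformly on $Z_0$. Let $g\in F$ approximate the minimizer in (a). Then $d(gz_v,z'_v)<\delta$ for all but $o(n)$ nodes. By the law of large numbers, $z_v$, $gz_v$ and $z'_v$ all lie in $Z_0$ for all but $3\beta n/4$ nodes. □

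### B. Proof of Theorem 1

Let $z$ be the true positions and $z'$ a posterior sample. Since $gz'$ is a replica for every $g$,
$$\mathbb P[t_u<t_v\mid X]=\mathbb E[\bar p(z'_u,z'_v)\mid X].$$
Approximate $p$ in $L^1$ by a bounded Lipschitz function and average it over $\Gamma$. This approximates $\bar p$ by an invariant Lipschitz function. Lemma 1(a) then gives $\mathbb E|\bar p(z'_u,z'_v)-\bar p(z_u,z_v)|\to0$. Since $z$ and $z'$ are independent given $X$,
$$R_*=\mathbb E\min_{\prec}\sum_{v\prec u}\bar p(z_u,z_v)+o(n^2).$$

Both the normalized expected minimum and the infimum in (1) are Lipschitz in $\bar p\in L^1$. It suffices to compare them for step functions. Sorting by $f(z_v,\xi_v)$ gives the upper bound. Conversely, given an order of the sample, let $f$ assign to each position the rank of a random sample node from the same step, plus uniform noise in $(0,1)$. The step frequencies converge, so the cost of $f$ is the normalized cost of the order plus $o(1)$. This proves (1).

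The limit is at least $\mathbb E\min(\bar p,1-\bar p)$. If it vanishes, $\bar p$ is $\{0,1\}$-valued, and so equals $p(g\,\cdot,g\,\cdot)$ for almost every $g$. As $\bar p$ is invariant, $p=\bar p$. Since $p=1/2$ on neutral pairs, $\alpha=1$. Also $T(z)=\int p(w,z)\,d\lambda(w)$ is invariant. For the converse take $f=T$. □

### C. Proof of Theorem 2

Here $Z=\Omega\times(0,1)$. The function $T$ is continuous for $d$: if $T(z_j)\to t'\ne t$, any limit of the rows of $z_j$ is constant in time near $t$, and so is not the row of a position $(x,t)$.

Let $\widetilde W$ be $W$ or its transpose, with associated kernel $\widetilde K$. Both have the same sets $N(x)$. An *isomorphism* is a measure-preserving bijection $g$ with $\widetilde K(gz,gw)=K(z,w)$. For almost every $(x,t)$, it carries the row of $(x,t)$ to the row of $g(x,t)=:(x_t,\varphi_t)$. We then call $t$ *regular* for $x$.

The rows of $(x,t)$ and $(x,t')$, for $t<t'$, differ exactly on $N(x)\times(t,t')$. For regular times, the image of this set is where the two image rows differ. Therefore
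$$E_x(t,t'):=g\big(N(x)\times(t,t')\big)=\big(B_1\times(0,\varphi^-)\big)\cup\big(B_2\times(\varphi^-,\varphi^+)\big)\cup\big(B_3\times(\varphi^+,1)\big)\tag{4}$$
for some sets $B_i$, where $\varphi^-\le\varphi^+$ are $\varphi_t$ and $\varphi_{t'}$ in order. If $B_1$ and $B_3$ are null, then $x_t=x_{t'}$ and we may take $B_2=N(x_t)$.

**Lemma 2.** *Let $g$ be an isomorphism. Suppose that $T(g(y,t))=h(t)$ on $Y\times J$, where $\mu(Y)>0$, $J$ is a nonempty open interval, and $h:J\to(0,1)$ is nondecreasing. Then $T\circ g=T+\theta\pmod1$ on all of $Z$, for some $\theta$. Moreover, a measure-preserving bijection of $\Omega$ carries $W$ to $\widetilde W$, and $W$ is cyclic if $\theta\neq0\pmod1$.*

*Proof.* Since $T\circ g$ has no atoms, $h$ is strictly increasing.

*a) Spreading to all types:* Enlarge $Y$ to the set of all types for which the hypothesis holds at almost every time in $J$. Let $c=\mu(N(x)\cap Y)>0$, and let $t\in J$ be regular for $x$ and a continuity point of $h$. Let $t'\downarrow t$ through regular times.

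The set $E_x(t,t')$ has measure at most $t'-t$. At least $c(t'-t)$ of it lies in the strip $\Omega\times[h(t),h(t')]$. So some rectangle in (4) has at least a fraction $c/3$ of its measure in the strip. Its time interval meets $[h(t),h(t')]$ and has length at most $3(h(t')-h(t))/c\to0$. Since $0<h(t)<1$, it is eventually the middle interval, which has $\varphi_t$ as an endpoint. Hence $\varphi_t=h(t)$, and $x\in Y$. By irreducibility, $\mu(Y)=1$.

*b) Translation on $J$:* For $t,t'\in J$, the set $E_x(t,t')$ now lies entirely in the strip. So $B_1$ and $B_3$ are null, and $x_t=\hat gx$ does not depend on $t\in J$.

Thus $g=\hat g\times h$ on $\Omega\times J$. The restriction of $\lambda$ to the image is then a product measure, so the image is a rectangle $\Omega'\times J'$. It contains the sets $E_x(t,t')=N(\hat gx)\times(h(t),h(t'))$. Hence $J'$ is an interval, and $N(x')\subset\Omega'$ for $x'\in\Omega'$. Irreducibility gives $\Omega'=\Omega$.

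It follows that $h(t)=t+\theta$, and that $\hat g$ is a measure-preserving bijection carrying $W$ to $\widetilde W$. Composing with $\hat g^{-1}$, we may assume that $\widetilde W=W$ and $g(x,t)=(x,t+\theta)$ on $\Omega\times J$. Replacing $g$ by its inverse if necessary, assume $\theta\ge0$.

*c) Spreading in time:* Write $J=(t_-,t_+)$. For $t<t_-$ let $g(x,t)=(x^*,t^*)$, and take a regular $t'\in J$. The rows of $(x^*,t^*)$ and $(x,t'+\theta)$ differ on a set of measure $\nu(x)(t'-t)$. Comparing $(x,t)$ with the points of $\Omega\times J$ leaves two cases.

- We have $t^*\ge t_++\theta$ and $W(x^*,\cdot)=W(\cdot,x)$. Then the rows differ on $N(x)\times(0,t'+\theta)$, which is too large.
- We have $t^*\le t_-+\theta$ and $W(\cdot,x^*)=W(\cdot,x)$. Then the rows differ on $N(x)\times(t^*,t'+\theta)$, so $t^*\ge t+\theta$.

So $g$ maps $\Omega\times(0,t_-)$ into $\Omega\times(\theta,t_-+\theta)$, with $t^*\ge t+\theta$. Measure preservation forces equality.

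For $t_+<t<1-\theta$ the argument is the mirror image. The case $t^*\le t_-+\theta$ would make the rows differ on $N(x)\times(t'+\theta,1)$, which is too large. The other case gives $t^*\le t+\theta$, and again equality follows. If $\theta=0$ we are done.

*d) Wrapping around:* If $\theta>0$, then $g$ maps the remaining strip $\Omega\times(1-\theta,1)$ onto $\Omega\times(0,\theta)$. Comparison with $\Omega\times J$ gives $W(\cdot,x^*)=W(x,\cdot)$ there.

Take independent points $(x,t)$ and $(y,s)$ of this strip. Since $x^*$ and $y^*$ have law $\mu$, almost surely
$$W(y^*,x^*)=W(x,y^*)=W(y,x).$$
So $y\in N(x)$ exactly when $y^*\in N(x^*)$. For such pairs, preservation of $K$ says that $s<t$ exactly when $s^*<t^*$. Integrating over $(y,s)$ gives $\nu(x^*)=\nu(x)$ and $\nu(x)(t-1+\theta)=\nu(x^*)t^*$. Hence $t^*=t+\theta-1$.

Step b), applied to this strip, shows that $x^*=\sigma^{-1}x$ for a measure-preserving bijection $\sigma$. Then $W(\sigma x,y)=W(y,x)$. □

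*Proof of Theorem 2(a).* An open subgroup of a compact group has finite index. It therefore suffices to show that if $g_j\to\mathrm{id}$, then $g_j\in\Gamma_0$ for large $j$.

Choose a type $x$ for which almost every time is regular for all $g_j$, and three such times $t_1<t_2<t_3$. By continuity of $T$, the image times $\varphi_{t_i}$ converge to $t_i$. Apply (2) to $E_x(t_1,t_2)$ and $E_x(t_1,t_3)$. In both decompositions (4), the measures of $B_1$, $B_3$ and $N(x)\setminus B_2$ tend to zero. So for $g=g_j$ with $j$ large, there is a set $Y$ of positive measure over which the sections of these two sets are exactly $(\varphi_{t_1},\varphi_{t_2})$ and $(\varphi_{t_1},\varphi_{t_3})$.

For regular $t\in(t_2,t_3)$, the set $E_x(t_1,t)$ lies between the two. By (4), its sections have no endpoints in $(0,1)$ other than $\varphi_{t_1}$ and $\varphi_t$. Its sections over $Y$ must therefore equal $(\varphi_{t_1},\varphi_t)$. Thus, on $Y\times(\varphi_{t_2},\varphi_{t_3})$, the function $T\circ g^{-1}$ takes values in $(t_2,t_3)$, and
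$$T(g^{-1}(y,s))<t\iff s<\varphi_t.$$
Using a countable dense set of times $t$, we see that $T(g^{-1}(y,s))$ is a nondecreasing function of $s$ alone there. Lemma 2 gives $g^{-1}\in\Gamma_0$.

*Proof of (b).* By Lemma 2, a nonzero rotation makes $W$ cyclic. Conversely, if $W$ is cyclic then $W(\sigma x,\sigma y)=W(\sigma y,x)=W(x,y)$. For any $\theta\in(0,1)$, send $(x,t)$ to $(x,t+\theta)$ if $t<1-\theta$, and to $(\sigma^{-1}x,t+\theta-1)$ otherwise. This map is a symmetry.

*Proof of (c).* For finite $\Omega$, the type is locally constant on $(Z,d)$. Since $g$ is an isometry, we have $g(y,t)=(y',\varphi_t)$ on some time interval, with $y$ and $y'$ fixed. Now
$$d((y,t),(y,t'))^2=|t-t'|\,\|A(y,\cdot)\|_2^2,$$
so $\varphi$ is affine on that interval. If it increases, Lemma 2 gives $g\in\Gamma_0$. If it decreases, compose $g$ with $t\mapsto1-t$ to get an isomorphism onto the transposed model. Lemma 2 then shows that $T\circ g=-T+\theta\pmod1$ and that $W$ is reversible. Conversely, a reversible $W$ has the symmetry $(x,t)\mapsto(\iota x,1-t)$. □

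### D. Proof of Theorem 3

We first make irreducibility quantitative. Part (a) of the next lemma is a form of the fact that irreducible kernels have no sparse cuts [18].

**Lemma 3.** *Let $W$ be irreducible.*

*(a) For each $\delta>0$ there is $\eta>0$ such that every $f:\Omega\to[-1,1]$ with $\iint|A(x,y)|\,|f(x)-f(y)|\le\eta$ is within $\delta$ of its mean in $L^1$.*

*(b) For each $\varepsilon\in(0,1/4)$ there are $a>0$ and a set $\Omega^*$ of measure greater than $1-\varepsilon$ on which $W$ is irreducible and $\int_{\Omega^*}|A(x,y)|\,d\mu(y)\ge a$.*

*Proof.* (a) Suppose the double integral tends to zero along a sequence $f_j$. Pass to weak limits $f_j\to f$ and $f_j^2\to f^2+\psi$, where $\psi\ge0$. Expanding $(f_j(x)-f_j(y))^2$ gives
$$\iint|A(x,y)|\big(\psi(x)+\psi(y)+(f(x)-f(y))^2\big)=0.$$
By irreducibility, $\psi=0$ and $f$ is constant. So $f_j$ converges strongly to a constant.

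(b) Put $\Omega_0=\Omega$, $\Omega_{j+1}=\{x\in\Omega_j:\int_{\Omega_j}|A(x,\cdot)|\ge a\}$ and $\Omega_\infty=\bigcap_j\Omega_j$. Then $\int_{\Omega_\infty}|A(x,\cdot)|\ge a$ on $\Omega_\infty$, and the integral of $|A|$ outside $\Omega_\infty^2$ is at most $2a$. A non-null subset of $\Omega_\infty$ with no $A$-weight to the rest of $\Omega_\infty$ has measure at least $a$. So $\Omega_\infty$ splits into finitely many irreducible parts.

Add $\Omega\setminus\Omega_\infty$ as one more part. For small $a$, part (a) shows that every union of parts has measure below $\varepsilon$ or above $1-\varepsilon$. Hence one part has measure above $1-\varepsilon$. For small $a$ it is not $\Omega\setminus\Omega_\infty$, because $\alpha=1$ bounds $\int_Y\int_\Omega|A|$ from below over sets with $\mu(Y)\ge1/2$. □

The main step is that two replicas that agree coarsely agree at every scale down to $1/\rho$ positions.

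**Proposition 1.** *Let $W$ be irreducible and $\varepsilon\in(0,1)$. There are a finite partition $\mathcal P$ of $Z$ and $\beta>0$ such that, for every $\delta>0$, some constant $C$ has the following property. For any two replicas, outside an event of probability $\delta+o(1)$: if $z_v$ and $z'_v$ lie in the same cell of $\mathcal P$ for all but $\beta n$ nodes, then the order of $t'$ is $(\varepsilon,C/\rho)$-accurate relative to the order of $t$.*

*Proof. a) Constants:* Take $\Omega^*$ and $a$ from Lemma 3(b), applied with $\varepsilon/4$. Fix a power of two $r_1\le\varepsilon/100$. Let $\eta<a/2$ be small enough for step d), in terms of $W$, $\Omega^*$ and $a$ only. Put $\beta=\varepsilon\eta/1000$.

Partition $\Omega^*$ into classes $1,\dots,k$, and call its complement class 0. Let $\mu_b$ be the measure of class $b$. Let $\overline W$ be the average of $W$ over pairs of classes, and let $A_{bc}$ be the average of $A$, set to zero if $b$ or $c$ is 0. On $\Omega^*$ put
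$$e(x,y)=|W-\overline W|(x,y)+|W-\overline W|(y,x),\qquad e(x)=\int_{\Omega^*}e(x,y)\,d\mu(y).$$
Choose the classes so that $\int_{\Omega^*}e\le\eta\beta$. The cells of $\mathcal P$ are the products of classes with time intervals of length $r_1/2$.

Finally, let $C_0$ be large in terms of all these choices and $\delta$. Let $r_0$ be the power of two in $[C_0/(n\rho),2C_0/(n\rho))$. A *scale* is a power of two in $[r_0,1]$. In steps b) and c), implied constants may depend on $k$ and $\eta$, but not on $C_0$.

*b) Few local inversions:* Put $D_u=t'_u-t_u$. Call $u$ *matched* if $x_u$ and $x'_u$ lie in the same class $b(u)$ and $|D_u|\le r_1/2$. Under the hypothesis, at most $\beta n$ nodes are unmatched.

Let $V$ be the set of matched nodes outside class 0. For $u\in V$, let $\mathrm{inv}_r(u)$ be the sum of $|A_{b(u)b(w)}|$ over those $w\in V$ that are within $r$ of $u$ in both $t$ and $t'$, and that the two orders place on opposite sides of $u$. We show that most nodes satisfy
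$$\mathrm{inv}_r(u)\le17\eta nr\quad\text{at every scale }r.\tag{5}$$

Fix $r$ and use the windows $[ir,(i+3)r)$. For windows $J,J'$ let $U(J,J')=\{w\in V:t_w\in J,\ t'_w\in J'\}$. For disjoint subsets $U_i$ of a set $U$, we have $\sum_i\|M\|_{U_i}\le\|M\|_U$. To see this, multiply the optimal vectors on each $U_i$ by an independent random sign and average. The windows fall into three disjoint families. Applying (3) to the windows of each replica therefore gives
$$\mathbb E\sum_{J,J'}\|P-P'\|_{U(J,J')}=O\big(n^2r/\sqrt{\rho nr}\big).\tag{6}$$

Assign to $u\in V$ the windows $J,J'$ whose middle thirds contain $t_u$ and $t'_u$. Cut each window into $\lceil1/\eta\rceil$ equal pieces. Partition $U(J,J')$ into parts $B$ according to class, piece of $J$ and piece of $J'$, and put
$$\mathrm{def}_r(u)=\sum_B\Big|\sum_{w\in B}(P-P')_{uw}\Big|.$$
The number of parts is bounded. By (6), the expected number of nodes with $\mathrm{def}_r(u)>\eta nr$ is $O(n/\sqrt{\rho nr})$.

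For $u,w\in V$, the entry $(P-P')_{uw}$ differs by at most $e(x_u,x_w)+e(x'_u,x'_w)$ from
$$A_{b(u)b(w)}\big(\mathbf 1\{t_u>t_w\}-\mathbf 1\{t'_u>t'_w\}\big).$$
This expression is constant on each part that shares no piece with $u$. So $\mathrm{inv}_r(u)$ is at most $\mathrm{def}_r(u)$ plus four terms. One is the sum of $e(x_u,x_w)$ over all $w\neq u$ with $x_w\in\Omega^*$ and $t_w\in J$. Another is the number of other nodes in the same piece of $J$ as $u$. The last two are their primed versions.

Each term depends on only one replica. Given the position of $u$ in that replica, it is a sum of independent bounded variables with variance $O(nr)$. If the type of $u$ there has $e\le\eta$, the mean is at most $3\eta nr$. By Chebyshev's inequality, the term then exceeds $4\eta nr$ with probability $O(1/(nr))$.

Call a node *bad* if it is unmatched, or if it lies in $V$ and violates one of $e(x_u)\le\eta$, $e(x'_u)\le\eta$ and (5). Note that $\mu\{e>\eta\}\le\beta$, and that the expected losses above sum over all scales to $O(n/\sqrt{C_0})$. For large $C_0$, outside an event of probability $\delta/2+o(1)$, the hypothesis therefore implies that at most $4\beta n$ nodes are bad. Call the remaining nodes of $V$ *good*.

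*c) Nodes with regular surroundings:* Call a good node $v$ *central* if $11r_1\le t_v\le1-11r_1$ and the following hold in both replicas at every scale $r\le r_1$.

1. For each class $c$ and each interval $J$ within distance $10r$ of the time of $v$, the number of class-$c$ nodes with time in $J$ is within $\eta nr/(k+1)$ of $n\mu_c|J|$.
2. At most $\eta nr$ bad nodes have time within $10r$ of the time of $v$.

Away from the endpoints of time, Chebyshev's inequality on a finite grid of intervals shows that condition 1 fails at scale $r$ with probability $O(1/(nr))$. For large $C_0$, it therefore excludes at most $\varepsilon n/8$ nodes, except with probability $\delta/2$.

Consider the nodes that satisfy condition 1 but fail condition 2 in a given replica. Each is the center of an interval containing at most $21nr$ nodes, more than $\eta nr$ of them bad. Choose a subfamily with the same union that covers no point more than twice. The union then contains at most $2\cdot21\cdot4\beta n/\eta$ nodes. Adding the losses from both replicas, class 0, the endpoints and the bad nodes, at least $(1-\varepsilon)n$ nodes are central.

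*d) Descent through the scales:* Fix a central node $v$. We claim that at every scale $r\le r_1$, each good node $u$ satisfies
$$\min(|t_u-t_v|,|t'_u-t'_v|)\le10r\quad\Longrightarrow\quad|D_u-D_v|\le r.\tag{7}$$
This holds for $r=r_1$ because good nodes are matched. Assume it at scale $r$; we prove it for $r/2$. In this step, implied constants are absolute.

Put $s_u=(t_u-t_v)/r$, $s'_u=(t'_u-t'_v)/r$ and $\Delta_u=s'_u-s_u$. Let $U_j$ be the set of good nodes with $\min(|s_u|,|s'_u|)\le j$. By (7), $|\Delta_u|\le1$ on $U_{10}$.

Conditions 1 and 2 give a counting rule. Given an interval $J_c\subset[-10,10]$ for each class $c\ge1$, the numbers of good class-$c$ nodes with $s_w\in J_c$ equal $nr\mu_c|J_c|$, up to a total error of $2\eta nr$. The same holds for $s'$.

Let $u\in U_9$ have class $b$. Since $e(x_u)\le\eta$, we have $a_b:=\sum_c|A_{bc}|\mu_c\ge a/2$. By (5) at scale $32r$,
$$\frac1{nr}\sum_{w\in U_{10}}|A_{b\,b(w)}|\big(\mathbf 1\{s'_w<s'_u\}-\mathbf 1\{s_w<s_u\}\big)=O(\eta).$$
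Both $s_u$ and $s'_u$ lie in $[-10,10]$. By the counting rule, replacing both by 0 changes the left side by $-a_b\Delta_u+O(\eta)$, and the result depends only on $b$. So there are numbers $\theta_b\in[-1,1]$ with
$$\Delta_u=\theta_{b(u)}+O(\eta/a)\qquad(u\in U_9).\tag{8}$$
Put $\theta_b=0$ for classes that miss $U_9$.

Now let $u\in U_5$ have class $b$. Consider the good class-$c$ nodes $w$ with $s_w$ between $s_u$ and $s_u+\theta_b-\theta_c$. They lie in $U_9$. By (8), the two orders place each of them on opposite sides of $u$, unless $s_w$ is within $O(\eta/a)$ of the second endpoint. The counting rule and (5) give
$$\sum_c|A_{bc}|\,\mu_c\,|\theta_b-\theta_c|=O(\eta/a).\tag{9}$$

The classes in $\Omega^*$ that miss $U_5$ have total measure $O(\eta)$. Regard $\theta$ as a step function on $\Omega^*$. Averaging (9) and using $\int e\le\eta$, we get
$$\iint_{\Omega^*\times\Omega^*}|A(x,y)|\,|\theta(x)-\theta(y)|=O(\eta/a).$$
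For small $\eta$, Lemma 3(a) on $\Omega^*$ gives a constant $\bar\theta$ with $\sum_{c\ge1}\mu_c|\theta_c-\bar\theta|\le a/20$. Combining this with (8) and (9),
$$|\Delta_u-\bar\theta|\le\tfrac1{10}+O(\eta/a^2)\le\tfrac14\qquad(u\in U_5).$$
Since $v\in U_5$ and $\Delta_v=0$, we have $|\Delta_u|\le1/2$ on $U_5$. This is (7) for $r/2$.

*e) Conclusion:* Suppose the two orders disagree on central nodes $u$ and $v$. Then $|t_u-t_v|\le|D_u-D_v|\le r_1$. Let $r$ be the smallest scale with $|t_u-t_v|\le10r$. By (7), $|t_u-t_v|\le r$, so minimality forces $r=r_0$. By condition 1, the ranks of $u$ and $v$ differ by at most $2nr_0\le4C_0/\rho$. □

*Proof of Theorem 3(a).* By Theorem 2, we can write $\Gamma=\bigcup_{i\le L}h_i^{-1}\Gamma_0$. The estimator draws a posterior sample $z'$. For each $i$, it outputs the order of the numbers $T(h_iz'_v)$.

Take $\mathcal P$ and $\beta$ from Proposition 1, applied with $\varepsilon/2$. Apply Lemma 1(b) to the true positions $z$, the sample $z'$, and the common refinement of the partitions $h_i^{-1}\mathcal P$. This gives a finite set $F$. For each $g\in F$, choose $i$ with $h_ig\in\Gamma_0$. Apply the proposition to the replicas $h_igz$ and $h_iz'$, with $\delta=\varepsilon/(2|F|)$.

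With probability at least $1-\varepsilon/2-o(1)$, one output is then $(\varepsilon/2,C/\rho)$-accurate relative to the order of $t_v+\theta\pmod1$, for some $\theta$. If $W$ is not cyclic, $\theta=0$.

Otherwise, the true order is obtained by cutting the rotated order at one place. Discard the $O(1/\rho)=o(n)$ nodes within $C/\rho$ positions of the cut. The output correctly separates the remaining nodes on the two sides. Cutting it between them gives the required shift. □

*Proof of Theorem 3(b).* Bounding relative entropy by the $\chi^2$ divergence gives
$$D\big(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(\rho/2)\big)\le\rho\qquad(0\le q\le\rho).\tag{10}$$
Split the arrival sequence into blocks of $k=\lceil1/\rho\rceil$ nodes, the last possibly shorter. Let $\mathbb Q$ be the model in which pairs within a block have edge probability $\rho/2$ instead. By (10), $D(\mathbb P\|\mathbb Q)\le n/2$. Under $\mathbb Q$, given the snapshot and the blocks, the orders inside the blocks are independent and uniform.

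Fix a candidate order and a set of at least $n/2$ retained nodes. In a full block with $j$ retained nodes, list their true places in the candidate order. There are at least $(k/e)^j$ possible lists. Accuracy forces each entry to be within $\ell$ of the running maximum. There are at most $4^k$ sequences of running maxima, so at most $4^k(\ell+1)^j$ lists are accurate.

A union bound over outputs, shifts and retained sets gives
$$\mathbb Q[\text{success}]\le O(n)\,8^n\big(e(\ell+1)/k\big)^{n/2-k}=e^{-\omega(n)}.$$
By data processing, $\mathbb P[\text{success}]\le(n/2+\log2)/\omega(n)\to0$. □

### E. Proof of Theorem 4

The snapshot depends on the times only through their order, so the quantity to estimate is $I(t;X)$.

*a) Upper bound:* Since the types are independent of the times, $I(t;X)\le I(t;X\mid x)$. Divide $(0,1)$ into $B=\lceil n\rho\rceil$ equal intervals, and reveal the interval of each active node. This has conditional entropy $\alpha n\log B$. It determines every edge probability, except for pairs of active nodes in the same interval. Comparing those pairs with $\mathrm{Ber}(\rho/2)$ and using (10),
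$$I(t;X)\le\alpha n\log B+\rho\tbinom n2/B\le\alpha n\log B+n/2.$$

*b) One digit:* Fix $\beta\in(0,1/2)$. Partition $Z$ into the neutral positions, the active positions with $t<1/2$, and the remaining ones. By Lemma 1(b), with probability tending to one, the true cells can be described from a posterior sample by one element of $F$ and at most $\beta n$ corrections.

The first binary digits of the times therefore have conditional entropy, given $X$, at most
$$n\big((1-\alpha)\log2+h_2(\beta)+\beta\log2+o(1)\big),$$
where $h_2$ is binary entropy. Hence their mutual information with $X$ is at least $(\alpha\log2-o(1))n$. This holds along every sequence with $n\rho\to\infty$. So for each $\delta>0$, it is at least $(\alpha\log2-\delta)n$ whenever $n\rho$ exceeds a constant.

*c) All digits:* Condition on the first $j$ digits of all times. The nodes fall into $2^j$ windows. With time rescaled, the subgraphs induced by the windows are independent copies of the same model, with the same $\rho$.

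Suppose $2^j\le n\rho/M$, where $M$ is a large constant. In expectation, all but $O(n/M)$ nodes lie in windows containing at least $M/(2\rho)$ nodes. By step b), the next digits have conditional mutual information at least $(\alpha\log2-\delta-O(1/M))n$ with $X$. Sum over the $\log_2(n\rho)-O(1)$ admissible values of $j$ by the chain rule. Letting $M\to\infty$ and $\delta\to0$ completes the proof. □

## IV. Future directions

Our estimator samples from the posterior. It is open whether the resolution $O(1/\rho)$ can be reached in polynomial time for every irreducible kernel. The case of bounded $n\rho$ also remains, since Lemma 1 fails there and a threshold for beating random guessing may appear. Finally, the descent in Proposition 1 uses only the jump of $K$ between nodes of nearly equal age. It may therefore extend to rules that drift slowly in time, including degree-driven models with diverging average degree.
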